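\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\xh}{\hat{x}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\e}{\epsilon}
\newcommand{\wass}{\mathsf{w}_1}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Universal Compressed Sensing in Unknown Noise:\\ Exact Stability Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal with a short description can be recovered from a few random projections by a decoder that is not told its structure. Jalali, Maleki and Baraniuk showed that such recovery is stable in white Gaussian noise, if the Kolmogorov complexity $k$ of the signal is known and the number of measurements $d$ exceeds $8k$. We determine the optimal error for every stationary ergodic noise, with no assumption on its moments, density or memory. When $d$ is small compared with the ambient dimension, the optimal worst-case squared error is asymptotically the largest $D$ such that $\frac12\int_0^D J(s)\,ds\le (k/d)\log 2$, where $J(s)$ is the Fisher information rate of the noise smoothed by a Gaussian of variance $s$. A single decoder attains this error, at every fixed ratio $k/d$ and also as $k/d\to0$. It knows neither the complexity of the signal nor the law of the noise. A strong converse holds even for decoders that know both. The results extend to approximately simple signals.
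\end{abstract}

\section{Introduction}\label{sec:intro}

A universal source code compresses every stationary ergodic source as well as a code designed for that source. Compressed sensing has a similar notion of universality. Instead of assuming sparsity or low rank, one assumes only that the signal has a short description. Minimum complexity pursuit (MCP), introduced by Jalali and Maleki \cite{JM11}, recovers any such signal from far fewer linear measurements than its dimension.

Jalali, Maleki and Baraniuk \cite{JMB12,JMB14} proved that a least squares version of MCP tolerates white Gaussian noise. Their decoder is given the complexity $k$ of the signal, and their bound requires more than $8k$ measurements. In a measurement system, however, the noise is often as poorly known as the signal. It may be colored, impulsive or heavy-tailed. Three questions arise. What is the smallest error achievable in a given noise? What happens with fewer than $8k$ measurements? Does the decoder pay for knowing neither the structure of the signal nor the law of the noise?

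We answer these questions for all stationary ergodic noises. The optimal error is the solution of a scalar equation that involves the Fisher information rate of the smoothed noise. It is finite at every ratio $k/d$, and one decoder attains it for all noise laws. This decoder draws a few simple candidate signals at random and fits the data in their linear span. The analysis rests on one observation: a predictor built from these candidates sees the part of the signal outside their span as extra Gaussian noise. The entropy that this extra noise adds to the measurements can be charged to the description length of the signal.

Section \ref{sec:def} sets up the notation and defines the optimal error. Section \ref{sec:alg} recalls the earlier guarantees and describes the decoder. Section \ref{sec:main} states and proves the upper bound and the converse. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:conclusion} concludes. Five auxiliary lemmas are proved in Appendix A.

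\section{Definitions}\label{sec:def}

\subsection{Notation}
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The orthogonal projection onto a subspace $V$ is $\Pi_V$. We write $h$ for differential entropy, $\KL$ for relative entropy and $\wass$ for the Wasserstein-1 distance. The letters $G,G'$ denote i.i.d.\ $\Nc(0,1)$ sequences, independent of each other and of the noise, and $G^b=(G_1,\dots,G_b)$.

A signal $x\in\R^n$ is observed through
\begin{equation}\label{eq:model}
y=Ax+W^d .
\end{equation}
The matrix $A\in\R^{d\times n}$ has i.i.d.\ $\Nc(0,1)$ entries and rows $a_i^T$. The noise $W=(W_i)_{i\in\mathbb Z}$ is a real stationary ergodic process, independent of $A$. Limits are taken as $d\to\infty$. The law of $W$ is fixed, while $n$, $x$ and the parameters $k,\delta$ below may depend on $d$. Positive constants $c,C$ may change from line to line, but do not depend on $d$, $n$ or $x$.

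\subsection{Kolmogorov complexity}
For $u\in\Q^n$, let $K(u)$ be the length in bits of the shortest program that prints $u$, given $n$, on a fixed universal prefix machine \cite{cover}. By Kraft's inequality, $\sum_{u\in\Q^n}2^{-K(u)}\le1$.

\begin{definition}
The signals of {\em complexity $k$ at distortion $\delta$} form the set
\[
\Xc_n(k,\delta)\triangleq\{x\in\R^n:\ \|x-u\|^2\le\delta\text{ for some }u\in\Q^n\text{ with }K(u)\le k\}.
\]
\end{definition}

In \cite{JMB12}, the signal lies in $[0,1]^n$ and $[x]_m$ is its coordinatewise $m$-bit truncation, with $m=\lceil\log n\rceil$. The complexity of $[x]_m$ is written as $\kappa_{m,n}m$. Such a signal belongs to $\Xc_n(\kappa_{m,n}m+O(1),\,n4^{-m})$, and $n4^{-m}\to0$ as $n\to\infty$.

\subsection{Fisher information rate}
\begin{definition}
For $s>0$, the {\em smoothed Fisher information rate} of $W$ is
\[
J(s)\triangleq\frac1s\,\E\Big[\E\big[G_0\,\big|\,(W_i+\sqrt s\,G_i)_{i\in\mathbb Z}\big]^2\Big].
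\]
\end{definition}

For i.i.d.\ noise, this is the usual Fisher information of $W_0+\sqrt s\,G_0$. The function $J$ is nonincreasing by Lemma \ref{lem:fisher}, and we set $J(0)\triangleq\lim_{s\downarrow0}J(s)\in(0,\infty]$. For every real $a$,
\begin{equation}\label{eq:Jbounds}
\frac{2}{\pi s}\Big(\E e^{-(W_0-a)^2/(2s)}\Big)^2\le J(s)\le\frac1s .
\end{equation}
The lower bound is the Cauchy--Schwarz inequality $sJ(s)\ge(\E[G_0\,\mathrm{sign}(W_0-a+\sqrt sG_0)])^2$. In particular, $J>0$ and $\int_1^\infty J=\infty$, so the following quantity is finite.

\begin{definition}
For $R,\delta\ge0$, let
\[
D(R,\delta)\triangleq\max\Big\{D\ge\delta:\ \frac12\int_\delta^{D}J(s)\,ds\le R\Big\}.
\]
\end{definition}

The function $D=D(R,\delta)$ is nondecreasing in both arguments. Since $J$ is nonincreasing,
\begin{equation}\label{eq:Dbounds}
\delta+\frac{2R}{J(0)}\le D\le\delta+\frac{2R}{J(D)} .
\end{equation}
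Hence $D=O(R+\delta)$ when $R$ and $\delta$ are bounded.

\section{Low-complexity span pursuit}\label{sec:alg}

The decoder of \cite{JMB12} minimizes $\|y-Av\|$ over the vectors $v$ whose truncation has complexity at most $\kappa_{m,n}m$. Suppose that the noise is i.i.d.\ $\Nc(0,\sigma^2)$ and that $d=8r\kappa_{m,n}m$ with $r>1$. The high-probability bounds on the squared error stated in \cite[Theorem 2]{JMB12} and \cite[Theorem 3]{JMB14} are, respectively,
\begin{equation}\label{eq:old}
\frac{\sigma^2}{2(\sqrt r-1)^2}\qquad\text{and}\qquad\frac{9\sigma^2}{r}.
\end{equation}

Our decoder takes only $(A,y)$ as input. Let $\T_b\triangleq(\R/2^b\mathbb Z)^b$. A {\em noise model} is a pair $(b,\ell)$, where $b\ge1$ is an integer and $\ell$ is a real trigonometric polynomial on $\T_b$ with rational coefficients. The function $\ell$ acts as a log-likelihood for a block of $b$ noise samples. Fix an enumeration of all noise models, and for $d\geq3$ set
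\[
L=\lceil(\log d)^{1/5}\rceil,\qquad d_2=\lceil d/L\rceil,\qquad d_1=d-d_2 .
\]
{\em Low-complexity span pursuit} (LSP) carries out three steps for each of the first $L$ models $(b,\ell)$. It skips a model if $g\triangleq\lfloor(d_1-b)/b^2\rfloor<1$.

\begin{enumerate}
\item From the first $d_1$ measurements, take $b$ runs of $g$ consecutive blocks of length $b$, leaving out one measurement after each run. Add independent $\Nc(0,1/b)$ dither to each measurement and reduce it modulo $2^b$. Put the $T=gb$ blocks in uniformly random order. The result is
\[
Y_t=B_tx+Z_t\in\T_b,\qquad t=1,\dots,T,
\]
where $B_t$ consists of $b$ rows of $A$, and $Z_t$ is the dithered and reduced noise block.
\item Define probability distributions on $\Q^n$ by
\begin{equation}\label{eq:gibbs}
\pi_t(u)\propto2^{-K(u)}\exp\Big(\sum_{i<t}\ell(Y_i-B_iu)\Big),\qquad t=1,\dots,T.
\end{equation}
\item Perform $L$ independent trials. In each trial, draw $t$ uniformly from $\{1,\dots,T\}$, and then draw $L$ independent vectors from $\pi_t$.
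\end{enumerate}

Let $V$ be the span of all the vectors drawn, so that $\dim V\le L^3$. The output is
\begin{equation}\label{eq:fit}
\xh\triangleq\argmin_{v\in V}\sum_{i>d_1}\sqrt{1+(y_i-a_i^Tv)^2},
\end{equation}
with ties broken by least norm.

LSP never has to decide which noise model is right, because a wrong model only adds a few dimensions to $V$. Note also that $T=(1+o(1))d/b$ for each fixed model.

\section{Stability analysis of LSP}\label{sec:main}

Throughout this section,
\[
R\triangleq\frac{k\log2}{d},\qquad\omega\triangleq R+\delta,\qquad D\triangleq D(R,\delta).
\]

\begin{theorem}\label{thm:upper}
Let $W$ be any stationary ergodic noise. Assume that $\log d\le k=O(d)$ and $\delta=O(1)$, and let $n$ be arbitrary. Then, for every $\e>0$, the output of LSP satisfies
\[
\sup_{x\in\Xc_n(k,\delta)}\P\big(\|\xh-x\|^2>D+\e\omega\big)\to0 .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
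Assume in addition that $\log d=o(k)$ and $d=o(n)$. Let $\xt=\xt(A,y)$ be any decoder. It may be randomized, and it may depend on $k$, $\delta$ and the law of $W$. Then, for every $\e>0$,
\[
\inf_{x\in\Xc_n(k,\delta)\cap[0,1]^n}\P\big(\|\xt-x\|^2\le D-\e\omega\big)\to0 .
\]
\end{theorem}

If $J(0)<\infty$, then $D$ has the same order as $\omega$ by \eqref{eq:Dbounds}. The theorems then determine the optimal error up to a factor $1+o(1)$. Since LSP does not depend on $(k,\delta)$, Theorem \ref{thm:upper} applies with whichever admissible pair is best for the signal. We first specialize to the setting of \cite{JMB12}.

\begin{corollary}\label{cor:gauss}
Let the noise be i.i.d.\ $\Nc(0,\sigma^2)$. Let $x\in[0,1]^n$, $m=\lceil\log n\rceil$ and $d=\lceil8r\kappa_{m,n}m\rceil$, with any fixed $r>0$. Then, for every $\e>0$, as $n,d\to\infty$,
\[
\P\big(\|\xh-x\|^2>\sigma^2(2^{1/(4r)}-1)+\e\big)\to0 .
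\]
If $d=o(n)$, no decoder achieves a smaller constant for all signals with $\kappa_{m,n}m\le d/(8r)$.
\end{corollary}

{\em Proof:} Here $J(s)=1/(\sigma^2+s)$, so $D=(\sigma^2+\delta)e^{2R}-\sigma^2$. Apply Theorem \ref{thm:upper} with $k=d/(8r)+O(1)$ and $\delta=n4^{-m}$. For the last claim, apply Theorem \ref{thm:lower} with $k=d/(8r)-C$ and $\delta=0$, and use $K([u]_m)\le K(u)+O(1)$. $\hfill\Box$

Thus the condition $r>1$ is not needed for stable recovery. For $r>1$ the new bound is at most $0.19\,\sigma^2/r$, which is below both bounds in \eqref{eq:old}. At $r=2$ it is $0.091\,\sigma^2$, compared with $2.91\,\sigma^2$ and $4.5\,\sigma^2$. Other noises can permit a much smaller error.

\begin{corollary}\label{cor:other}
The error $D$ in Theorems \ref{thm:upper} and \ref{thm:lower} has the following properties.
\begin{enumerate}
\item If $W_0$ has variance $\sigma^2$, then $D\le(\sigma^2+\delta)e^{2R}-\sigma^2$. So white Gaussian noise is the worst noise of a given variance.
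\item If $W$ is Gaussian with a positive spectral density $f$, normalized so that the variance is $\frac1{2\pi}\int_{-\pi}^\pi f$, then $D$ is the largest solution of
\[
\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{f(\theta)+D}{f(\theta)+\delta}\,d\theta\le R .
\]
\item If the law of $W_0$ has an atom and $\delta\to0$, then $D\to0$. So LSP has vanishing error at every bounded ratio $k/d$.
\item If $\omega\to0$, then $D=\delta+2R/J(0)+o(R)$.
\end{enumerate}
\end{corollary}

{\em Proof:} The best affine estimate of $G_0$ from $W_0+\sqrt sG_0$ shows that $J(s)\ge1/(\sigma^2+s)$, which gives 1). The Wiener filter gives $J(s)=\frac1{2\pi}\int_{-\pi}^\pi(f+s)^{-1}$, and hence 2). In 3), \eqref{eq:Jbounds} gives $J(s)\ge c/s$, so $D\le\delta e^{2R/c}$. Finally, 4) follows from \eqref{eq:Dbounds}. $\hfill\Box$

For example, part 3) applies when $99\%$ of the measurements carry gross errors from an arbitrary ergodic process and the rest are exact.

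\subsection{The cost of one block}

Fix $b$. For $s\ge0$, let $p_s$ be the density on $\T_b$ of $W^b+\sqrt{s+1/b}\,G^b$ modulo $2^b$. It is positive and smooth on $[0,\infty)\times\T_b$. Define
\[
H(s)=H_b(s)\triangleq h(p_s)-h(p_0).
\]
By Lemma \ref{lem:fisher}, $H$ is nondecreasing and $0\le H(s)\le b^2s/2$. It is also bounded, since $\T_b$ is compact.

Let $B$ be a $b\times n$ standard Gaussian matrix, $z\in\T_b$, and $\pi$ a distribution on $\Q^n$. For $\ell\in C^2(\T_b)$, set
\[
\Delta_u\ell\triangleq\ell(z+B(x-u))-\ell(z),\qquad
\Phi_\ell(\pi,z,B)\triangleq\log\sum_u\pi(u)e^{\Delta_u\ell}.
\]
With $U_1,\dots,U_L$ drawn independently from $\pi$, set
\[
S(\pi)\triangleq\E\min\{1,\|x-U_1\|^2\},\qquad
\bar H(\pi)\triangleq\E H\big(\dist(x,\mathrm{span}\{U_1,\dots,U_L\})^2\big).
\]
The next lemma is the main step. It shows that $\pi$ predicts a new block poorly unless the span of a few samples from $\pi$ passes close to $x$.

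\begin{lemma}\label{lem:key}
Suppose that $p_0$ is not constant. Fix $\beta\in(0,1)$ and $\delta_0\ge0$, and put $q=p_{\delta_0}$, $\chi=\KL(p_0\|q)$ and $\ell_0=\beta\log q$. There are positive constants $\eta,\lambda,L_0$, independent of $n$ and $x$, with the following property. Let $L\ge L_0$ and $\|\ell-\ell_0\|_{C^2}\le\eta$. Let $z=Z$ be random and independent of $B$, with a law $\mu$ such that $\wass(\mu,p_0)\le\eta$. Then, for every $\pi$,
\begin{equation}\label{eq:key1}
\lambda^{-1}\log\E e^{\lambda\Phi_\ell(\pi,Z,B)}\le\beta\chi+(1-\beta)\delta_0-\beta^2\bar H(\pi),
\end{equation}
and for every $u$, with $\delta=\|x-u\|^2$,
\begin{equation}\label{eq:key2}
\E\Delta_u\ell\ge\beta\chi-\beta H(\delta)-\beta\KL(p_\delta\|q)-(1-\beta)\delta .
\end{equation}
\end{lemma}

{\em Proof:} We first treat the ideal case. Let $Z_0\sim p_0$ be independent of $B$, and put $F(\pi)=\E\Phi_{\ell_0}(\pi,Z_0,B)$.

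Suppose that $\pi$ is supported in a subspace $V$. Let $x^\perp=x-\Pi_Vx$ and $\rho=\|x^\perp\|$. The function
\[
f(\cdot)=\sum_u\pi(u)\,q\big(\cdot+B(\Pi_Vx-u)\big)
\]
is a probability density on $\T_b$ that depends only on $B\Pi_V$. The variable $Z_0+Bx^\perp$ has density $p_{\rho^2}$ and is independent of $B\Pi_V$. By Gibbs' inequality, $\E\log f(Z_0+Bx^\perp)\le-h(p_{\rho^2})$. Also, $\E\log q(Z_0)=-h(p_0)-\chi$. The concavity of $t\mapsto t^\beta$ now gives
\begin{equation}\label{eq:span}
F(\pi)\le\beta\,\E\log\frac{f(Z_0+Bx^\perp)}{q(Z_0)}\le\beta\chi-\beta H(\rho^2).
\end{equation}
For a general $\pi$, apply \eqref{eq:span} to the empirical distribution of $U_1,\dots,U_L$. By Lemma \ref{lem:smooth}(iii),
\begin{equation}\label{eq:F1}
F(\pi)\le\beta\chi-\beta\bar H(\pi)+CS(\pi)/L .
\end{equation}

To absorb errors of order $S(\pi)$, we need a second bound,
\begin{equation}\label{eq:F2}
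F(\pi)\le\beta\chi+\delta_0-cS(\pi).
\end{equation}
If $\delta_0>0$, it holds with $c=\delta_0$, by \eqref{eq:span} with $V=\R^n$ and because $S\le1$. Now let $\delta_0=0$, so that $q=p_0$ and $\chi=0$. For $a,a'$ in the range of $p_0$, which is a compact subset of $(0,\infty)$,
\[
\beta a+(1-\beta)a'-a^\beta(a')^{1-\beta}\ge c(a-a')^2 .
\]
Take $a=p_0(z+B(x-u))$ and $a'=p_0(z)$, integrate over $z$, and average over $B$. With $\Delta_u\ell_0$ evaluated at $Z_0$, this gives
\[
1-\E e^{\Delta_u\ell_0}\ge c\,\E\int\big(p_0(z+B(x-u))-p_0(z)\big)^2dz\ge c\min\{1,\|x-u\|^2\}.
\]
The last step is Parseval's identity. Indeed, $p_0$ has a nonzero Fourier coefficient at some frequency $\xi\ne0$, which contributes a positive multiple of $1-e^{-\|\xi\|^2\|x-u\|^2/2}$. Since $\log t\le t-1$, \eqref{eq:F2} follows.

Averaging \eqref{eq:F1} and \eqref{eq:F2} with weights $\beta$ and $1-\beta$, we get
\begin{equation}\label{eq:F3}
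F(\pi)\le\beta\chi+(1-\beta)\delta_0-\beta^2\bar H(\pi)-\big((1-\beta)c-C/L\big)S(\pi).
\end{equation}

We now pass to $\ell$ and $\mu$, assuming $\eta,\lambda\le1$. Moving $z$ has the same effect as translating $\ell_0$, and $\ell_0$ is smooth. So Lemma \ref{lem:smooth}(ii) shows that $z\mapsto\E\Phi_{\ell_0}(\pi,z,B)$ is $CS(\pi)$-Lipschitz. The same lemma controls the change from $\ell_0$ to $\ell$. Therefore,
\begin{equation}\label{eq:perturb}
\big|\E\Phi_\ell(\pi,Z,B)-F(\pi)\big|\le C\eta S(\pi).
\end{equation}
By Lemma \ref{lem:smooth}(i), $\lambda^{-1}\log\E e^{\lambda\Phi_\ell}\le\E\Phi_\ell+C\lambda S(\pi)$. If $\eta$, $\lambda$ and $1/L_0$ are small enough, the last term of \eqref{eq:F3} absorbs both errors. This proves \eqref{eq:key1}.

Finally, let $\pi$ be the point mass at $u$. Then $S(\pi)\le\delta$ and
\[
F(\pi)=\beta\int(p_\delta-p_0)\log q=\beta\big(\chi-H(\delta)-\KL(p_\delta\|q)\big).
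\]
So \eqref{eq:key2} follows from \eqref{eq:perturb} once $C\eta\le1-\beta$. $\hfill\Box$

\subsection{Proof of Theorem \ref{thm:upper}}

Take any sequence of signals $x\in\Xc_n(k,\delta)$. It suffices to show that every subsequence has a further subsequence along which the error probability vanishes. Choose $u$ with $K(u)\le k$ and $\|x-u\|^2\le\delta$. Since $D+\e\omega$ is nondecreasing in $\delta$, we may assume that $\|x-u\|^2=\delta$. Let $D'=D+\e\omega/2$. Passing to a subsequence, assume that $\omega$, $\delta/\omega$ and $D'/\omega$ converge, and let $\delta_0=\lim\delta$. Note that $d\omega\ge k\log2\to\infty$.

{\em Choice of a noise model.} By the definition of $D$, we have $\frac12\int_\delta^{D+\e\omega/4}J>R$. Hence $\frac12\int_\delta^{D'}J\ge R+\e\omega J(D')/8$. By Lemma \ref{lem:approx}, there is a fixed $b$ such that, for large $d$,
\[
H(\delta)+bR+c\,\omega\le H(D')\le C\omega .
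\]
In particular, $p_0$ is not constant. We can therefore fix $\beta<1$ and $\gamma>0$ such that, for large $d$,
\begin{equation}\label{eq:beta}
\beta^{-3}\big(H(\delta)+bR+2(1-\beta)\delta\big)\le(1-2\gamma)H(D').
\end{equation}
Take $\eta,\lambda,L_0$ from Lemma \ref{lem:key}, and fix a rational trigonometric polynomial $\ell$ with $\|\ell-\ell_0\|_{C^2}\le\eta$. For large $d$, LSP uses the model $(b,\ell)$ and $L\ge L_0$. We analyze this model only.

{\em The total cost.} Let $T'=\lfloor\beta T\rfloor$ and $\Phi_t=\Phi_\ell(\pi_t,Z_t,B_t)$. Let $\Fc_t$ be generated by the noise, the dither, the first $t$ entries of the random ordering, and $B_1,\dots,B_t$. Let $\mu_t$ be the empirical distribution of $Z_t,\dots,Z_T$. Both $\pi_t$ and $\mu_t$ are $\Fc_{t-1}$-measurable. Given $\Fc_{t-1}$, the block $Z_t$ has law $\mu_t$, and $B_t$ is an independent standard Gaussian matrix. Let $I_t$ be the indicator of $\{\wass(\mu_t,p_0)\le\eta\}$. By Lemma \ref{lem:blocks}, with probability tending to one, $I_t=1$ for all $t\le T'$.

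By \eqref{eq:key1} and successive conditioning,
\[
\E\exp\Big(\lambda\sum_{t\le T'}I_t\big(\Phi_t-\beta\chi-(1-\beta)\delta_0+\beta^2\bar H(\pi_t)\big)\Big)\le1 .
\]
Markov's inequality gives
\begin{equation}\label{eq:up}
\sum_{t\le T'}\Phi_t\le T'\big(\beta\chi+(1-\beta)\delta_0\big)-\beta^2\sum_{t\le T'}\bar H(\pi_t)+O_P(1).
\end{equation}

On the other hand, the sum telescopes. Let $\xi_t(v)=\ell(Y_t-B_tv)-\ell(Z_t)$. By \eqref{eq:gibbs} and Kraft's inequality,
\[
\sum_{t\le T'}\Phi_t=\log\sum_v\pi_1(v)\exp\Big(\sum_{t\le T'}\xi_t(v)\Big)\ge-k\log2+\sum_{t\le T'}\xi_t(u).
\]
By Lemma \ref{lem:smooth}(i), the martingale $\sum_{t\le T'}(\xi_t(u)-\E[\xi_t(u)|\Fc_{t-1}])$ has variance at most $CT\delta$. So \eqref{eq:key2} gives
\begin{equation}\label{eq:down}
\sum_{t\le T'}\Phi_t\ge-dR+T'\big(\beta\chi-\beta H(\delta)-\beta\KL(p_\delta\|q)-(1-\beta)\delta\big)-O_P(\sqrt{T\delta}).
\end{equation}

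We have $\KL(p_\delta\|q)\le\int(p_\delta-q)^2/q\le C(\delta-\delta_0)^2$. Whether or not $\delta_0=0$, this is $o(\omega)$, and $\delta_0\le\delta+o(\omega)$. Moreover, $d/T'\to b/\beta$ and $1+\sqrt{T\delta}=o(T\omega)$. Combining \eqref{eq:up} and \eqref{eq:down}, we obtain
\[
\frac1{T'}\sum_{t\le T'}\bar H(\pi_t)\le\beta^{-3}\big(H(\delta)+bR+2(1-\beta)\delta\big)+o_P(\omega).
\]
By \eqref{eq:beta}, the left side is at most $(1-\gamma)H(D')$ with probability tending to one.

{\em The span and the final fit.} Condition on distributions $\pi_t$ for which this last bound holds. By Markov's inequality and the monotonicity of $H$, each trial in Step 3 produces a span within squared distance $D'$ of $x$ with probability at least $\gamma T'/T$. There are $L\to\infty$ independent trials. Hence $\dist(x,V)^2\le D'$ with probability tending to one. By Lemma \ref{lem:fit},
\[
\|\xh-\Pi_Vx\|^2=O_P(L^4/d)=o_P\big((\log d)/d\big)=o_P(\omega).
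\]
Since $\|\xh-x\|^2=\dist(x,V)^2+\|\xh-\Pi_Vx\|^2$, the theorem follows. $\hfill\Box$

\subsection{Proof of Theorem \ref{thm:lower}}

We construct a random signal $X$ that lies in $\Xc_n(k,\delta)\cap[0,1]^n$ with probability tending to one. We then show that the {\em success} event $\{\|\xt-X\|^2\le D-\e\omega\}$ has vanishing probability. As before, we may pass to subsequences, so assume that $\omega\to\omega_0$ and that $\delta/\omega$ and $D/\omega$ converge.

{\em The incompressible part.} Let $\nu=(d/n)^{1/4}$, so that $\nu\to0$ and $\nu\sqrt n\to\infty$. Let $X=U+X'$, where $X'\sim\Nc(0,(1-\nu)\delta I_n/n)$. The vector $U$ is independent of $X'$, takes values in $\Q^n\cap[1/4,3/4]^n$, and satisfies $K(U)\le k$. With probability tending to one, $\|X'\|^2\le\delta$ and $\|X'\|_\infty\le1/4$, so $X$ lies in the required set.

The projection of $X'$ onto the row space of $A$ has squared norm $O_P(\delta d/n)$. Given $A$, the remaining part of $X'$ is a Gaussian vector independent of $(U,\xt)$, with covariance at most $\delta I_n/n$. Therefore $\langle\xt-U,X'\rangle=o_P(\sqrt\omega)\|\xt-U\|$. Also $\|X'\|^2=\delta+o_P(\omega)$, and $\|\xt-U\|=O_P(\sqrt\omega)$ on the success event. Expanding $\|\xt-X\|^2$, we find that, outside an event of vanishing probability, success implies
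\begin{equation}\label{eq:succ}
\|\xt-U\|^2\le D-\delta-\tfrac34\e\omega .
\end{equation}
If $D-\delta\le\e\omega/2$, this is impossible, and $U=(\frac12,\dots,\frac12)$ proves the theorem. Assume from now on that $D-\delta>\e\omega/2$.

{\em The codebook.} Let $k'=\lfloor k-C\log d\rfloor$. Choose $c_1,\dots,c_{2^{k'}}\in\{\pm1\}^n$ greedily, in lexicographic order, with pairwise inner products at most $2\sqrt{k'n}=o(n)$. This is possible because, by Hoeffding's inequality, each choice excludes at most a fraction $e^{-2k'}$ of the cube. Let $s_0$ be a multiple of $1/d$ nearest to $D-\delta-\e\omega/4$, and set
\[
\alpha=n^{-2}\big\lfloor n^2\sqrt{s_0/n}\big\rfloor,\qquad u_j=(\tfrac12,\dots,\tfrac12)+\alpha c_j,\qquad s=n\alpha^2=D-\delta-\tfrac14\e\omega+o(\omega).
\]
Given $n$, the vector $u_j$ is computable from $k'$, $s_0$ and $j$. So $K(u_j)\le k'+O(\log d)\le k$ for a suitable $C$. Let $U$ be uniform on these vectors.

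By \eqref{eq:succ}, success implies $\|\xt-U\|^2\le(1-\gamma)s$ for some constant $\gamma>0$. The mean squared distance of $N$ codewords from any point is at least
\[
\frac1{2N^2}\sum_{i,j}\|u_i-u_j\|^2\ge\Big(1-\frac1N\Big)\big(1-2\sqrt{k'/n}\big)s .
\]
So a ball of squared radius $(1-\gamma)s$ contains at most $2/\gamma$ codewords. It remains to show that any list of $2/\gamma$ codewords computed from $(A,y)$ contains $U$ with vanishing probability.

{\em Reduction to a channel.} The smallest singular value of $A$ is at least $\sqrt n-2\sqrt d$ with probability at least $1-e^{-d/2}$ \cite{DS01}. On that event, $AA^T/n\succeq(1-\nu)I_d$ for large $d$. Put $\delta'=(1-\nu)^2\delta$, and write $G^d=Ac_j/\sqrt n$ when $U=u_j$. This vector is standard Gaussian. On the event just described, a decoder can simulate $y$ from $A$ and
\[
Y=\sqrt s\,G^d+\sqrt{\delta'}\,G'^d+W^d .
\]
It adds $A(\frac12,\dots,\frac12)^T$ and a Gaussian vector with covariance $(1-\nu)\delta AA^T/n-\delta'I_d$. We may therefore assume that the list is computed from $(A,Y)$.

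Let $\Psi=\frac12\int_{\delta'}^{\delta'+s}J$. We claim that $\int_{\delta'}^\delta J=o(\omega)$. If $\omega_0>0$, this follows from $J(t)\le1/t$. If $\omega_0=0$, then $D\to0$ and $J(D)\le4/\e$ by \eqref{eq:Dbounds}. So $J(0)\le4/\e$, and the claim again holds. Since $\delta'+s\le D-\e\omega/5$ for large $d$, there is a constant $c_0>0$ with $\Psi\le R-3c_0\omega$.

By Lemma \ref{lem:fisher}(iii), $I(G^d;Y)\le d\Psi<\infty$. Let
\[
\imath=\log\frac{dP_{G^dY}}{d(P_{G^d}\times P_Y)}
\]
be the information density, so that $\E\imath\le d\Psi$. Fix $\theta$. Given $A$ and $U$, the law of $Y$ restricted to $\{\imath\le\theta\}$ is at most $e^\theta P_Y$. Summing over the codewords gives
\[
\P(U\text{ is in the list})\le\P(\imath>\theta)+\frac2\gamma\,e^\theta2^{-k'} .
\]
Take $\theta=d\Psi+c_0d\omega$. Since $k'\log2=dR-o(d\omega)$, the last term tends to zero.

{\em Concentration of the information density.} To bound $\P(\imath>\theta)$, we first bound the lower tail of $\imath$ and then use its mean. Fix $b$ and apply Step 1 of LSP to $Y$. The blocks are $Y_t=Z_t+\sqrt{\delta'}G'_{(t)}+\sqrt sG_{(t)}$, where $G_{(t)}$ and $G'_{(t)}$ are the corresponding blocks of $G^d$ and $G'^d$. Let
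\[
\Lambda=\prod_{t\le T}\frac{p_{\delta'}(Y_t-\sqrt s\,G_{(t)})}{p_{\delta'+s}(Y_t)} .
\]
If $G^d$ and $Y$ were independent, $\Lambda$ would have mean one. Hence $\E[\Lambda e^{-\imath}]\le1$, and so $\imath\ge\log\Lambda-O_P(1)$.

For $a\ge0$ in a bounded range, consider $\log p_a(z+\sqrt a\,G^b)-\log p_0(z)$. By smoothness and Taylor's theorem, its variance is at most $Ca$, and its mean is a $Ca$-Lipschitz function of $z$. The integral of this mean against $p_0$ is $-H_b(a)$. Apply this with $a=\delta'$ and $a=\delta'+s$, conditionally on the $Z_t$. Chebyshev's inequality and Lemma \ref{lem:blocks} give
\[
\log\Lambda=T\big(H_b(\delta'+s)-H_b(\delta')\big)+o_P(d\omega).
\]
Since $b$ is arbitrary, Lemma \ref{lem:approx} yields $(d\Psi-\imath)^+=o_P(d\omega)$.

We have $d\Psi\le d\omega$. We also have $\E\imath^-\le1$, because $\P(\imath<-t)\le e^{-t}$. By bounded convergence,
\[
\E(d\Psi-\imath)^+\le\E(d\Psi-\imath^+)^++1=o(d\omega).
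\]
Because $\E\imath\le d\Psi$, it follows that $\E(\imath-d\Psi)^+=o(d\omega)$. Markov's inequality now gives $\P(\imath>\theta)\to0$. $\hfill\Box$

\section{Related work}\label{sec:related}

The problem studied here comes from \cite{JM11,JMB12,JMB14}. In \cite{JM16}, Kolmogorov complexity is replaced by a compression code. For Gaussian or bounded noise, these papers analyze least squares by a union bound, and they do not identify the optimal error. In two respects \cite{JMB14,JM16} give more than we do: they have explicit failure probabilities, and their bounded noise may depend on $A$. Universal recovery of stationary sources is studied in \cite{JP17,RJEP17,ZBD15}. Wu and Verd\'u \cite{WV12} characterize noise sensitivity for i.i.d.\ sources in Gaussian noise. Jalal et al.\ \cite{JKDP21} show that a posterior sample from a known prior is optimal up to constant factors.

The closest sharp results concern particular priors and known memoryless noise. Reeves, Xu and Zadik \cite{RXZ19} prove that recovery of a random binary sparse vector passes from impossible to nearly perfect when $\frac d2\log(1+\mathrm{SNR})$ crosses its entropy. Luneau, Barbier and Macris \cite{LBM20} find the corresponding thresholds for sparse i.i.d.\ priors in generalized linear models, in terms of the mutual information of the output channel. The equation that defines $D(R,0)$ expresses the same balance, and Theorem \ref{thm:lower} is in the spirit of their impossibility results. Theorem \ref{thm:upper} shows that no signal of the same complexity is harder, that the balance persists for noise with memory, and that it is attained without knowing the prior or the noise. For i.i.d.\ priors and Gaussian noise, the link between the information in one more measurement and the current error is central in the work of Reeves and Pfister \cite{RP19}.

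Part 4) of Corollary \ref{cor:other} parallels classical adaptive estimation, where the Fisher information bound is attained without knowing the error density \cite{Stone75,Bickel82}. Part 3) is related to sparse regression with oblivious outliers \cite{dOrsi21}. The fit \eqref{eq:fit} uses a smooth version of the Huber loss employed there.

Several ingredients of the proofs are standard. Weighting by $2^{-K}$ goes back to Solomonoff \cite{Sol64}. The telescoping bound and the choice of a random time come from progressive mixture estimators \cite{YB99,Catoni04}. The use of an exponent $\beta<1$ follows \cite{BC91,Zhang06}. Lemma \ref{lem:smooth}(iii) is Maurey's sampling argument \cite{Pisier81}, and fitting a span on held-out data is Nemirovski's linear aggregation \cite{Nem00}. The converse uses a Johnson-type bound and the information spectrum method \cite{VH94}. To our knowledge, the use of the span inequality \eqref{eq:span} to turn a coding bound into a sharp Euclidean error bound is new.

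\section{Conclusion}\label{sec:conclusion}

We have found the optimal error for recovering a signal of complexity $k$ from $d$ Gaussian measurements in any stationary ergodic noise. To first order, a decoder loses nothing by being ignorant of both the signal structure and the noise law.

The guarantee is for LSP, not for the least squares decoder of \cite{JMB12}. Like MCP, LSP is not computable. The proof of Theorem \ref{thm:upper} uses $K$ only through Kraft's inequality, so it also holds with the length function of any prefix code. The convergence is for each fixed noise law, and we give no rate. The upper bound holds for all $n$, but the converse needs $d=o(n)$. We have not determined the optimal error in general noise when $d$ is proportional to $n$.

\section*{Appendix A}

\begin{lemma}[Fisher information]\label{lem:fisher}
(i) $J$ is nonincreasing.
(ii) $H_b(s)=\frac b2\int_0^sj_b$, where $j_b$ is continuous, $0\le j_b\le\min\{J,b\}$, and $j_b\to J$ pointwise on $[0,\infty)$ as $b\to\infty$.
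(iii) For $a,s\ge0$,
\[
I\big(G^d;W^d+\sqrt a\,G'^d+\sqrt s\,G^d\big)\le\frac d2\int_a^{a+s}J .
\]
\end{lemma}

{\em Proof:} For $t,M>0$, let $f_t$ be the density of $W^b+\sqrt t\,G^b$ modulo $M$. It is a smooth positive solution of the heat equation on a torus. Integration by parts gives de Bruijn's identity $\frac{d}{dt}h(f_t)=\frac b2J_{b,M}(t)$, where
\[
J_{b,M}(t)=\frac1b\int\frac{\|\nabla f_t\|^2}{f_t}=\frac1{bt}\E\big\|\E[G^b\,|\,W^b+\sqrt t\,G^b\bmod M]\big\|^2 .
\]
The second equality follows by differentiating the Gaussian kernel. The function $J_{b,M}$ is continuous. It is nonincreasing, since convolution does not increase Fisher information. By Jensen's inequality and stationarity, $J_{b,M}\le J$.

As $l\to\infty$, the $\sigma$-fields generated by $(W_i+\sqrt tG_i\bmod2^l)_{|i|\le l}$ increase to the one generated by the whole process $W+\sqrt tG$. For $b>2l$, a block reduced modulo $2^b$ determines such a window around all but $2l$ of its coordinates. Martingale convergence and stationarity thus give $J_{b,2^b}(t)\to J(t)$. Hence $J=\sup_bJ_{b,2^b}$ is nonincreasing and lower semicontinuous, and therefore right-continuous. This proves (i).

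Put $j_b(s)=J_{b,2^b}(s+1/b)$. Then $j_b(s)\le J(s+1/b)\le\min\{J(s),b\}$, and $\liminf_bj_b(s)\ge J(s+\tau)$ for every $\tau>0$. Right-continuity gives (ii).

For (iii), replace $a$ by $a+\tau$ and reduce the output modulo $M$. The mutual information is then $\frac d2\int_{a+\tau}^{a+\tau+s}J_{d,M}\le\frac d2\int_a^{a+s}J$. Represent residues in $[-M/2,M/2)$, and let $M\to\infty$ and $\tau\to0$. The claim follows because mutual information is lower semicontinuous under weak convergence. $\hfill\Box$

\begin{lemma}[Approximation by blocks]\label{lem:approx}
Let $\omega>0$ and $0\le s_1<s_2$ depend on $d$. Suppose that $\omega\to\omega_0$ and $s_i/\omega\to a_i$, with finite limits and $a_1<a_2$. Then
\[
\lim_{b\to\infty}\lim_{d\to\infty}\frac{H_b(s_2)-H_b(s_1)}{b\,\omega}=\lim_{d\to\infty}\frac1{2\omega}\int_{s_1}^{s_2}J\ \in(0,\infty].
\]
\end{lemma}

{\em Proof:} Let $\Gamma=\frac12\int_{a_1}^{a_2}J(\omega_0t)\,dt$. The inner limit on the left is $\frac12\int_{a_1}^{a_2}j_b(\omega_0t)\,dt$. It tends to $\Gamma$ by Lemma \ref{lem:fisher}(ii) and Fatou's lemma. Since $j_b\le J$, the lower limit of the expression on the right is at least $\Gamma$. It remains to bound its upper limit when $\Gamma<\infty$. If $\omega_0=0$, use $J\le J(0)$. If $\omega_0>0$, then $J$ is integrable on a neighborhood of $[\omega_0a_1,\omega_0a_2]$ in $[0,\infty)$, so the integral is continuous in its endpoints. $\hfill\Box$

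\begin{lemma}[Empirical law of the blocks]\label{lem:blocks}
Fix $b$ and $\beta\in(0,1)$. Let $\mu_t$ be the empirical distribution of the blocks $Z_t,\dots,Z_T$ in Step 1 of LSP. Then $\max_{t\le\beta T}\wass(\mu_t,p_0)\to0$ in probability.
\end{lemma}

{\em Proof:} By the Arzel\`a--Ascoli theorem, it suffices to treat a single Lipschitz test function $f$ on $\T_b$. View $f$ as a function of the first block of the dithered noise. That process is stationary and ergodic, because the dither is i.i.d. Let $\theta$ be its shift.

By the mean ergodic theorem, $g^{-1}\sum_{i<g}f\circ\theta^{ib}$ converges in $L^2$ to a $\theta^b$-invariant function $\bar f$. Run $j\in\{0,\dots,b-1\}$ starts at offset $j(gb+1)$, so the average of $f$ over it converges in $L^2$ to $\bar f\circ\theta^j$. The mean of these $b$ limits is $\theta$-invariant, and hence equals $\int fp_0$. Thus $\int f\,d\mu_1\to\int fp_0$ in probability.

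Given the unordered blocks, $\int f\,d\mu_t$ is the mean of at least $(1-\beta)T$ values sampled without replacement. By Hoeffding's inequality \cite{Hoe63}, it differs from $\int f\,d\mu_1$ by more than $\tau$ with probability at most $2e^{-c\tau^2T}$. A union bound over $t$ completes the proof. $\hfill\Box$

\begin{lemma}[Second-order bounds]\label{lem:smooth}
Let $\ell,\ell'$ lie in a fixed bounded subset of $C^2(\T_b)$. Let $\hat\pi$ be the empirical distribution of $L$ independent samples from $\pi$, drawn independently of $B$. Then, for all $n$, $x$, $\pi$ and $z$:
\begin{enumerate}
\item[(i)] $|\Phi_\ell(\pi,z,B)|\le C$ and $\E\Phi_\ell(\pi,z,B)^2\le CS(\pi)$;
\item[(ii)] $|\E\Phi_\ell(\pi,z,B)-\E\Phi_{\ell'}(\pi,z,B)|\le C\|\ell-\ell'\|_{C^2}S(\pi)$;
\item[(iii)] $\E\Phi_\ell(\pi,z,B)\le\E\Phi_\ell(\hat\pi,z,B)+CS(\pi)/L$.
\end{enumerate}
\end{lemma}

{\em Proof:} We have $B(x-u)\sim\Nc(0,\|x-u\|^2I_b)$. So, for $\phi\in C^2(\T_b)$, Taylor's theorem and boundedness give
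\begin{equation}\label{eq:taylor}
|\E\Delta_u\phi|\le C\|\phi\|_{C^2}\min\{1,\|x-u\|^2\},\qquad
\E(\Delta_u\phi)^2\le C\|\phi\|_{C^2}^2\min\{1,\|x-u\|^2\}.
\end{equation}
Let $v_u=e^{\Delta_u\ell}$ and $\bar v=\sum_u\pi(u)v_u$. These lie in $[1/C,C]$, and by \eqref{eq:taylor},
\begin{equation}\label{eq:var}
\E(\bar v-1)^2+\E\sum_u\pi(u)(v_u-\bar v)^2=\E\sum_u\pi(u)(v_u-1)^2\le CS(\pi).
\end{equation}
Since $\Phi_\ell=\log\bar v$, this proves (i).

The derivative of $\Phi_\ell$ in the direction $\phi$ is
\[
\sum_u\pi(u)\Delta_u\phi+\frac1{\bar v}\sum_u\pi(u)(v_u-\bar v)\Delta_u\phi .
\]
By \eqref{eq:taylor}, \eqref{eq:var} and Cauchy--Schwarz, its mean is at most $C\|\phi\|_{C^2}S(\pi)$ in absolute value. Integrating along the segment from $\ell$ to $\ell'$ proves (ii).

Let $\hat v=\sum_u\hat\pi(u)v_u$. Then $\log\hat v\ge\log\bar v+(\hat v-\bar v)/\bar v-C(\hat v-\bar v)^2$. Given $B$, the linear term has mean zero. By \eqref{eq:var}, $\E(\hat v-\bar v)^2\le CS(\pi)/L$. This proves (iii). $\hfill\Box$

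\begin{lemma}[The final fit]\label{lem:fit}
If $\P(\dist(x,V)\le C)\to1$, then the output \eqref{eq:fit} satisfies $\|\xh-\Pi_Vx\|^2=O_P(L^3/d_2)$.
\end{lemma}

{\em Proof:} The last $d_2$ rows of $A$ are independent of $(V,W)$. For $i>d_1$, let $\zeta_i=a_i^T(x-\Pi_Vx)+W_i$. Given $V$ and all the $\zeta_i$, the vectors $\Pi_Va_i$ are i.i.d.\ standard Gaussian in $V$. By stationarity, the ergodic theorem and the law of large numbers, there is a constant $C_0$ such that at least half of the $|\zeta_i|$ are at most $C_0$, with probability tending to one. Condition on $V$ and on such $\zeta_i$.

With $\varphi(t)=\sqrt{1+t^2}$, the vector $\xh-\Pi_Vx$ minimizes the convex function
\[
Q(v)=\frac1{d_2}\sum_{i>d_1}\big(\varphi(\zeta_i-a_i^Tv)-\varphi(\zeta_i)\big),\qquad v\in V.
\]
The quantity $\varphi(\zeta-t)-\varphi(\zeta)+t\varphi'(\zeta)$ is nonnegative, and it is at least $ct^2$ when $|\zeta|\le C_0$ and $|t|\le1$. Hence $\E Q(v)\ge c\|v\|^2$ for $\|v\|\le1$.

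Each summand is a $1$-Lipschitz function of $a_i^Tv$ that vanishes at zero. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT91} each cost a factor of two. With independent random signs $\varepsilon_i$, they give
\[
\E\sup_{v\in V,\ \|v\|\le\theta}|Q(v)-\E Q(v)|\le\frac{4\theta}{d_2}\E\Big\|\sum_{i>d_1}\varepsilon_i\Pi_Va_i\Big\|\le4\theta\sqrt{L^3/d_2}.
\]
Let $\theta\le1$. If $\|\xh-\Pi_Vx\|\ge\theta$, then by convexity $Q(v)\le0$ for some $v\in V$ of norm $\theta$. By Markov's inequality, this has probability at most $4\sqrt{L^3/d_2}/(c\theta)$. Taking $\theta$ to be a large multiple of $\sqrt{L^3/d_2}$ proves the lemma. $\hfill\Box$

\end{document}
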